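\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathfrak H}
\newcommand{\ZZ}{\mathfrak Z}
\newcommand{\BB}{\mathfrak B}
\newcommand{\Piop}{\boldsymbol\Pi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{Weighted Error Estimates for Optimal Control of the Hodge Laplacian on Polyhedra with Finite Element Exterior Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the variational discretization, by finite element exterior calculus (FEEC), of Hodge--Laplace control problems with a distributed control and a topological actuator. The domain is a Lipschitz polygon or polyhedron, the control and observation operators are bounded multipliers, the distributed control obeys pointwise convex constraints, and the data satisfy a weighted integrability condition near the edges. Nothing is assumed about the active set. If $\lambda\in(\frac12,1]$ is the regularity exponent of the domain, the known estimate gives the orders below $\lambda$. We prove that lowest-order elements approximate the actuator, and the distributed control in a weighted $L^2$ norm, with order one. Elements containing the affine forms give every order below $2\lambda$, and order two on graded meshes, provided that any observation of the codifferential is sufficiently regular. For bounded controls the unweighted $L^2$ order improves as well. We also prove that every nonzero harmonic form of positive degree is singular along some re-entrant edge. This yields lower bounds. In particular, on a slab with two square holes and quasi-uniform meshes, the worst-case actuator exponents $1$ and $4/3$ cannot be increased.
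\end{abstract}

\section{Introduction}

Finite element exterior calculus approximates the de Rham complex by subcomplexes with the same cohomology, so that circulations around tunnels and fluxes through cavities survive discretization. Bozorgnia, Holst, Kumar, Kungurtsev, Licht and Tsogtgerel \cite{source} use this to control such global quantities together with a local field. Their physical state is the $k$-form
\[
 y=u+Hc,\qquad c=Ga+c_0 .
\]
Here $u$ solves a mixed Hodge--Laplace problem driven by a distributed control $z$, the form $Hc$ is harmonic with period vector $c$, and $a$ is a finite-dimensional actuator. Assuming uniformly stable discrete period maps, they prove \cite[Theorem~7.1]{source}
\begin{equation}\label{eq:source}
 \norm{z-z_h}+|a-a_h|\le\frac{C}{\min\{\alpha,\alpha_{\rm top}\}}
 \big(\norm{S-\widetilde S_h}+\norm{S^*-\widetilde S_h^*}+\norm{H-\widetilde H_h}\big),
\end{equation}
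where $S$ is the mixed solution operator, tildes mark the discrete counterparts, and $\alpha,\alpha_{\rm top}$ are the control costs.

The right-hand side is limited by the approximation of singular fields in $L^2$. On the two-hole slab of \cite{source} its order is at most $2/3$, whereas the periods computed there converge with order $4/3$. In that experiment the two controls decouple. In general they do not, and $a$ depends on $z$, which is a nonsmooth function of the adjoint state. The usual duality argument for a higher order then requires information about the active set.

We avoid this requirement by weighting the error with a power of the distance $\rho$ to the edges. A pointwise projection is nonexpansive in every weighted $L^2$ norm, and a suitable weighted norm is weak enough for the Galerkin error to have a higher order.

Our results concern the de Rham complex on a Lipschitz polyhedron whose regularity exponent $\lambda_\Omega$ exceeds $1/2$. This is automatic in two and three dimensions. The operators and the constraint on $z$ act pointwise, and the data satisfy a weighted integrability condition that holds for all bounded data (Assumption~\ref{ass:data}). Let $1/2\le s<\lambda_\Omega$. We make four contributions.

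First, for every FEEC complex on every shape-regular mesh,
\[
 |a-a_h|+\norm{\rho^{1-s}(z-z_h)}\le Ch .
\]
Second, suppose that the state space contains the affine forms and that the codifferential, if observed, has a scalar Lipschitz weight and an $H^1$ target. Then
\[
 |a-a_h|+\norm{\rho^{s}(z-z_h)}\le Ch^{2s},
\]
and in dimensions $n\le3$ one fixed mesh grading gives the order $(\#\mathcal T_h)^{-2/n}$. Third, for uniformly bounded controls the unweighted order of $\norm{z-z_h}$ rises from $s$ to $1/(2-s)$ and $2s/(1+s)$ in these two cases. These results are Theorem~\ref{thm:main} and Corollary~\ref{cor:graded}. Fourth, Theorems~\ref{thm:singular} and~\ref{thm:lower} give lower bounds on quasi-uniform meshes. They show that \eqref{eq:source} has order strictly below one on \emph{every} such polyhedron with nontrivial cohomology in degree $k\ge1$. They also show that our actuator exponents are optimal on the two-hole slab.

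The pointwise structure and the condition on the data are restrictions that \eqref{eq:source} does not have. Some restriction is necessary, since no bound that is uniform over $L^2$ targets can improve on $\norm{H-H_h}$. Our constants depend on $\alpha$, and we do not treat the time-dependent problem of \cite{source}.

\subsection{Related Work}

Variational discretization, and its analysis by adding variational inequalities, is due to Hinze \cite{Hinze}. Quasi-best approximation in the norms of the state equation is proved in \cite{GKVW}. For scalar equations, higher orders are obtained by postprocessing in \cite{MR} and, on graded meshes of nonconvex polygons, in \cite{ARW}, in both cases under a condition on the active set. The auxiliary control in Lemma~\ref{lem:perturb} is modelled on that postprocessing step. The effect of active bounds at re-entrant corners is exploited for Dirichlet control in \cite{AMPR}. Edge element methods for constrained electromagnetic control are analyzed in \cite{LiZou,FLV}.

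Weighted norms and superapproximation go back to Nitsche and Schatz. The doubled order of the corner pollution error is classical for the scalar Laplacian; see \cite{NS,Wahlbin}. Unweighted duality estimates in FEEC are given in \cite{AFW,ArnoldLi}, and our projection identities rearrange arguments of \cite{AFW}. Discrete harmonic forms and their adaptive approximation are studied in \cite{Demlow}.

The idea that topology forces a singularity is put forward in \cite{source}, with numerical support. In three dimensions, an identity of Costabel and Dauge \cite{CD99} already implies that a nonzero harmonic field on a polyhedron is not in $H^1$. Theorem~\ref{thm:singular} places the singularity on an edge and quantifies it. We are not aware of earlier control estimates for the Hodge Laplacian in intermediate degrees that exceed the singular order for arbitrary active sets.

\section{Background on the Hodge--Laplace Equation}

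Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected polyhedron whose boundary is locally a Lipschitz graph. We treat all degrees together in $W=\bigoplus_jL^2\Lambda^j(\Omega)$, with norm $\norm\cdot$. The exterior derivative $d$ has the domain $V=\{v\in W:dv\in W\}$ and the Hilbert adjoint $d^*$. Put
\[
 \ZZ=\ker d,\qquad \BB=dV,\qquad \HH=\ZZ\cap\BB^\perp,
\]
and write $P_X$ for the orthogonal projection onto $X$. The space $\BB$ is closed. The operator $D=d+d^*$ is self-adjoint on $V\cap\dom d^*$, with compact resolvent and kernel $\HH$; see \cite{AFW,BL}.

For $g\in W$, let $Ng$ be the element of $V\cap\ZZ^\perp$ with $dNg=P_\BB g$. Then $N^*$ takes values in $\BB$, both $N$ and $N^*$ map into $\dom D\cap\HH^\perp$, and
\begin{equation}\label{eq:N}
 DN=P_\BB,\qquad DN^*=I-P_\ZZ,\qquad Nd=I-P_\ZZ\ \text{ on }V .
\end{equation}
The mixed Hodge--Laplace problem asks for $\sigma=d^*u$, $d\sigma+d^*du=g-P_\HH g$ and $u\perp\HH$. By \eqref{eq:N} its solution is
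\[
 \sigma=Ng,\qquad u=Kg,\qquad K:=NN^*+N^*N .
\]
We fix a degree $k$ and a period isomorphism $\Piop:\HH^k\to\R^{b_k}$, and set $H=\Piop^{-1}$.

\section{Domain Geometry and the Hilbert Complex}

\subsection{The regularity exponent}

Let $\Sigma$ be the set of boundary points near which $\partial\Omega$ is not flat, and let $\rho=\dist(\cdot,\Sigma)$. The set $\Sigma$ lies in finitely many affine subspaces of codimension two. Extension to $\R^n$ and the planar fractional Hardy inequality \cite{Herbst} therefore give
\begin{equation}\label{eq:hardy}
 \norm{\rho^{-\lambda}v}\lesssim\norm v_{H^\lambda(\Omega)},\qquad0\le\lambda<1 .
\end{equation}

\begin{assumption}[Domain]\label{ass:domain}
The exponent $\lambda_\Omega:=\sup\{\lambda\in[0,1]:\dom D\subset H^\lambda(\Omega)\}$ exceeds $1/2$. A number $s\in[1/2,\lambda_\Omega)$ is fixed.
\end{assumption}

We make this assumption throughout. For $n=3$ it always holds \cite[Proposition~3.7]{ABDG}. For $n=2$ it follows from the classical description of $\dom D$ on a Lipschitz polygon $\mathcal S$ \cite{Grisvard,CD00}. Every element is an $H^1$ form plus, at each corner of angle $\theta>\pi$, a multiple of a cutoff of $d\psi$, where
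\begin{equation}\label{eq:psi}
 \psi=r^{\pi/\theta}\cos(\pi\varphi/\theta)
\end{equation}
in polar coordinates. The $H^1$ part and the coefficients depend continuously on the element in the graph norm.

We also need the product of $\mathcal S$ with a cube $\mathcal Q\subset\R^{n-2}$; compare \cite{BL}. Wedge products of elements of $\dom D_{\mathcal S}$ and $\dom D_{\mathcal Q}$ belong to $\dom D$, as one sees by testing with polynomial forms, which are dense in $V$. Products of eigenforms of $D^2_{\mathcal S}$ and $D^2_{\mathcal Q}$ thus form an orthonormal eigenbasis of $D^2$, and the eigenvalues add. Hence $\norm{Dv}^2=\norm{D_{\mathcal S}v}^2+\norm{D_{\mathcal Q}v}^2$. Applying the same argument to the factors of $\mathcal Q$, we obtain
\begin{equation}\label{eq:product}
 \dom D_{\mathcal S\times\mathcal Q}\subset L^2(\mathcal Q;\dom D_{\mathcal S})\cap H^1(\mathcal Q;L^2(\mathcal S)).
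\end{equation}
In particular, $\lambda_\Omega\ge\pi/\theta_{\max}$ on a right prism over a nonconvex polygon with largest angle $\theta_{\max}$.

\subsection{Weighted regularity}

A polyhedron is locally conical at every scale. This turns Assumption~\ref{ass:domain} into a Hardy inequality for fractional powers of $\Lambda:=(I+D^2)^{1/2}$.

\begin{lemma}[Spectral Hardy inequality]\label{lem:hardy}
For $0<\beta<\lambda_\Omega$ and $v\in\dom\Lambda^\beta$, we have $\norm{\rho^{-\beta}v}\lesssim\norm{\Lambda^\beta v}$.
\end{lemma}

\begin{proof}
Choose $\lambda\in(\beta,\lambda_\Omega)$. We first show that
\begin{equation}\label{eq:scaled}
 \norm{\rho^{-\lambda}v}\lesssim\ell^{-\lambda}\big(\norm v+\ell\norm{Dv}\big),\qquad v\in\dom D,\quad0<\ell\le1 .
\end{equation}
For $\ell$ bounded away from zero, this follows from \eqref{eq:hardy} and the closed graph theorem. So let $\ell$ be small.

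Fix a triangulation of $\overline\Omega$. If $y$ is in the relative interior of one of its simplices $F$, then $\Omega$ agrees with $y+\Gamma_F$ in the ball about $y$ of radius $c\dist(y,\partial F)$, or of radius $c$ if $F$ is a vertex. Here $\Gamma_F$ is a cone depending only on $F$. Take $A=1+3/c$. Given $x\in\overline\Omega$, let $j$ be the least integer such that $x$ is within $A^{n-j}\ell$ of the $j$-skeleton, and let $y$ be a nearest point of that skeleton. If $j\ge1$, the distance from $y$ to the $(j-1)$-skeleton is at least $(A-1)A^{n-j}\ell$. For every $j$ it follows that $\Omega$ agrees with some $y+\Gamma_F$ in the ball $B(y,3A^{n-j}\ell)\supset B(x,2\ell)$.

Let $\Phi$ be the translation and dilation that maps this ball onto a ball of fixed small radius about the barycenter of $F$. Its ratio is comparable to $1/\ell$, and it matches $\Omega$ and $\Sigma$ in the two balls. Hence
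\[
 \rho^{-\lambda}\lesssim\ell^{-\lambda}\big(1+(\rho\circ\Phi)^{-\lambda}\big)\quad\text{on }\Omega\cap B(x,\ell).
\]
If $v\in\dom D$ is supported in $B(x,\ell)$, then $v\circ\Phi^{-1}$, extended by zero, is in $\dom D$. The case $\ell=1$ for this form gives \eqref{eq:scaled} for $v$. A partition of unity at scale $\ell$, with bounded overlap and gradients $O(1/\ell)$, gives \eqref{eq:scaled} in general.

Now write $v=\sum_{m\ge0}v_m$, where $v_m$ is the spectral component of $\Lambda$ in $[2^m,2^{m+1})$. Let $U_j=\{2^{-j-1}<\rho\le2^{-j}\}$ for $j\ge0$. Using \eqref{eq:scaled} for $v_m$ with $\ell=2^{-m}$, we find
\[
 2^{j\beta}\norm v_{U_j}\lesssim\sum_m2^{(j-m)\beta}\min\{1,2^{(m-j)\lambda}\}\,2^{m\beta}\norm{v_m}.
\]
The kernel is summable in $j-m$ because $0<\beta<\lambda$. Young's inequality for sequences completes the proof.
\end{proof}

For $m=1,2$ define $[v]_m^2=\sum_{j=0}^m\norm{\rho^{j-s}\nabla^jv}^2$. By \eqref{eq:hardy}, $[v]_1\lesssim\norm v_{H^1}$.

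\begin{proposition}[Weighted regularity]\label{prop:reg}
For $v\in\dom D$ and $v\in\dom D^2$, respectively,
\[
 [v]_1\lesssim\norm{\rho^{1-s}Dv}+\norm{P_\HH v},\qquad
 [v]_2\lesssim\norm{D^2v}+\norm{P_\HH v}.
\]
In particular, $[Ng]_1+[N^*g]_1+[Kg]_1\lesssim\norm g$.
\end{proposition}

\begin{proof}
Since $0<1-s\le s<\lambda_\Omega$, Lemma~\ref{lem:hardy} applies with both $s$ and $1-s$. The dual of the second inequality is $\norm{\Lambda^{s-1}g}\lesssim\norm{\rho^{1-s}g}$. As $D$ is boundedly invertible on $\HH^\perp$,
\[
 \norm{\rho^{-s}v}\lesssim\norm{\Lambda^sv}\lesssim\norm{\Lambda^{s-1}Dv}+\norm{P_\HH v}\lesssim\norm{\rho^{1-s}Dv}+\norm{P_\HH v}.
\]

For small fixed $c$, the ball $B(x,c\rho(x))$ either misses $\partial\Omega$ or lies well inside a Lipschitz chart that misses $\Sigma$. In such a chart the boundary is a hyperplane. Let $\varsigma$ be the reflection in it, and extend $v$ by the pullback $\varsigma^*v$. This extension commutes with $d$ and with the codifferential in the sense of distributions. Indeed, testing the extension with $\phi$ amounts to testing $v$ with $\phi+\varsigma^*\phi$, which lies in $V$ and has zero normal trace. Since $D$ is elliptic with $D^2=-\Delta$, interior estimates at scale $\rho(x)$ apply. Summing them over a Whitney covering of $\overline\Omega\setminus\Sigma$ gives
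\[
 \norm{\rho^{m-s}\nabla^mv}\lesssim\norm{\rho^{m-s}D^mv}+\norm{\rho^{-s}v},\qquad m=1,2 .
\]
Together with $\norm{Dv}\lesssim\norm{D^2v}$ and \eqref{eq:N}, this proves all the assertions.
\end{proof}

\subsection{Singularities of harmonic forms}

An \emph{edge} is an $(n-2)$-dimensional face of $\Omega$. It is \emph{re-entrant} if its interior dihedral angle exceeds $\pi$. The next theorem is needed only for the lower bounds.

\begin{theorem}[Topology forces an edge singularity]\label{thm:singular}
Let Assumption~\ref{ass:domain} hold, let $k\ge1$, and let $0\ne q\in\HH^k$. Then $q$ is not constant, and there is a re-entrant edge, of angle $\theta$, with the following property. On shape-regular quasi-uniform meshes of sufficiently small size $h$,
\[
 \norm{q-v_h}\ge ch^{\pi/\theta}
\]
for all piecewise polynomial forms $v_h$ of a fixed polynomial degree. The constant $c>0$ is independent of $h$ and $v_h$.
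\end{theorem}

\begin{proof}
The contraction of $q$ with the normal vanishes on every facet, and the normals span $\R^n$. Since $k\ge1$, a constant $q$ would be zero.

Let $\Sigma'$ be the part of $\Sigma$ in the $(n-3)$-skeleton of a fixed triangulation. It is empty if $n=2$. Near $x_0\in\Sigma\setminus\Sigma'$, the domain is the product of a planar sector of some angle $\theta$ with $\R^{n-2}$. Applying \eqref{eq:product} and the planar decomposition to a cutoff of $q$, we obtain near $x_0$
\begin{equation}\label{eq:split}
 q=q_0+d\psi\wedge\kappa,\qquad q_0\in L^2(\mathcal Q;H^1(\mathcal S)),\quad\kappa\in L^2\Lambda^{k-1}(\mathcal Q),
\end{equation}
with $\psi$ from \eqref{eq:psi} and $\kappa=0$ if $\theta\le\pi$. The derivatives of $q$ along the edge are in $L^2$.

\emph{Step 1: some coefficient is nonzero.} Suppose that $\kappa$ vanishes near every such $x_0$. Then $q$ is in $H^1$ away from $\Sigma'$. By reflection, $q$ is smooth on $\overline\Omega\setminus\Sigma$ with harmonic coefficients, and $w=(1+|q|^2)^{1/2}$ has zero normal derivative on the facets. For $1<p\le2$, differentiation gives
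\[
 \Delta w^p\ge p(p-1)w^{p-2}|\nabla q|^2,\qquad|\nabla w^p|\le pw^{p-1}|\nabla q| .
\]
Multiply the first inequality by $\chi^2$, integrate by parts and use the Cauchy--Schwarz inequality. For Lipschitz $\chi$ vanishing near $\Sigma$, this yields
\begin{equation}\label{eq:cacc}
 \int_\Omega\chi^2w^{p-2}|\nabla q|^2\le C_p\int_\Omega|\nabla\chi|^2w^p .
\end{equation}

The same inequality holds if $\chi$ vanishes only near $\Sigma'$. To see this, apply it to $\chi\eta_j$, where $\eta_j$ is the truncation of $j+1-\log\log(1/\rho)$ to $[0,1]$, and $\eta_j=1$ for $\rho\ge1/e$. The gradient of $\eta_j$ is bounded by $|\rho\log\rho|^{-1}$ and is supported in sets shrinking to $\Sigma$. Since $\chi w\in H^1(\Omega)$, the classical logarithmic Hardy inequality
\[
 \int_{|x|<1/e}\frac{|v|^2}{(|x|\log|x|)^2}\,dx\lesssim\norm v_{H^1(\R^2)}^2,
\]
used across each of the subspaces that cover $\Sigma$, shows that $\int\chi^2|\nabla\eta_j|^2w^2\to0$. Fatou's lemma gives the extension of \eqref{eq:cacc}.

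Now let $\chi$ vanish within distance $\ell$ of $\Sigma'$ and equal one beyond $2\ell$, with $|\nabla\chi|\le1/\ell$. The $2\ell$-neighborhood $U$ of $\Sigma'$ has volume $O(\ell^3)$. For $\lambda\in(1/2,\lambda_\Omega)$, \eqref{eq:hardy} gives $\norm w_U\lesssim\ell^\lambda$. By H\"older's inequality, the right-hand side of \eqref{eq:cacc} is bounded by a multiple of
\[
 \ell^{-2}\ell^{3(1-p/2)}\ell^{\lambda p}=\ell^{1-p(3/2-\lambda)} .
\]
For $p$ close to one this tends to zero with $\ell$. Hence $q$ is constant, which is a contradiction.

\emph{Step 2: the lower bound.} Choose $x_0$ such that $\kappa$ vanishes in no neighborhood of it. Then $\beta=\pi/\theta<1$. Take small cubes $\mathcal Q'\Subset\mathcal Q''$ in the edge, centered at $x_0$, and let $U'_\ell$ and $U''_\ell$ be the parts of $\Omega$ over them with $r<\ell$. The planar Hardy inequality gives $\norm{q_0}_{U''_\ell}=O(\ell^\lambda)$ for every $\lambda<1$. By \eqref{eq:split}, therefore,
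\[
 \norm q_{U'_\ell}\simeq\norm q_{U''_\ell}\simeq\ell^\beta\qquad\text{for small }\ell .
\]
For $0<\vartheta\le1$, the tube $U'_{\vartheta h}$ occupies a fraction $O(\vartheta^2)$ of each mesh simplex. The inverse inequality between $L^\infty$ and $L^2$ thus gives $\norm{v_h}_{U'_{\vartheta h}}\lesssim\vartheta\norm{v_h}_{U''_{2h}}$. Consequently,
\[
 c(\vartheta h)^\beta\le\norm q_{U'_{\vartheta h}}\le\norm{q-v_h}+C\vartheta\big(\norm{q-v_h}+h^\beta\big).
\]
Since $\beta<1$, a small fixed $\vartheta$ gives the result.
\end{proof}

\section{Optimal Control Problem - Stationary Hodge Laplacian}

\subsection{Formulation}

For controls $x=(z,a)$, put $g=f+Bz$, $c=Ga+c_0$ and $y=Kg+Hc$, where $f$ and $Bz$ are $k$-forms. The problem of \cite{source} is to minimize
\begin{equation}\label{eq:ocp}
 F(z,a)+\frac\alpha2\norm z^2+\phi(a)\quad\text{over }Z_{\rm ad}\times A_{\rm ad},
\end{equation}
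where
\begin{align*}
 F(z,a)&=\frac{w_y}2\norm{Oy-y_d}^2+\frac{w_\sigma}2\norm{RNg-r_d}^2,\\
 \phi(a)&=\frac{w_\Pi}2|Ga+c_0-\pi_d|^2+\frac{\alpha_{\rm top}}2|a|^2 .
\end{align*}
The admissible sets are nonempty, closed and convex, and all weights are nonnegative. We assume
\[
 \alpha>0,\qquad\alpha_{\rm top}I+w_\Pi G^TG\ge\gamma I\quad\text{for some }\gamma>0 .
\]
The objective is then strongly convex and has a unique minimizer. The value $\alpha_{\rm top}=0$ is allowed if $w_\Pi>0$ and $G$ is injective. If $w_\sigma=0$, we take $R=0$ and $r_d=0$.

\begin{assumption}[Pointwise structure with exponent $t$]\label{ass:data}
The distributed control space and the observation spaces are vector-valued $L^2(\Omega)$ spaces, and $B$, $O$, $R$ are multiplications by bounded measurable matrix fields. Moreover,
\[
 Z_{\rm ad}=\{z\in L^2:z(x)\in\mathcal C(x)\text{ a.e.}\}
\]
for a measurable family of closed convex sets $\mathcal C(x)$. The data $f$, $y_d$, $r_d$ and at least one element $z_0\in Z_{\rm ad}$ belong to $\rho^tL^2$.
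\end{assumption}

We use only exponents $0<t<1$. For these, $\rho^tL^2$ contains $L^\infty$ and $H^t$ by \eqref{eq:hardy}. Control and observation on arbitrary measurable subsets are included, as are box and ball constraints. The projection $P_{\rm ad}$ onto $Z_{\rm ad}$ acts pointwise, so
\begin{equation}\label{eq:pointwise}
 |P_{\rm ad}v-P_{\rm ad}v'|\le|v-v'|,\qquad|P_{\rm ad}v|\le|z_0|+|v|\qquad\text{a.e.}
\end{equation}

\subsection{Perturbation of the optimality conditions}

The following lemma holds for arbitrary Hilbert spaces and closed convex admissible sets.

\begin{lemma}[Auxiliary control]\label{lem:perturb}
Let $x=(z,a)$ solve \eqref{eq:ocp}. Let $x_h=(z_h,a_h)$ solve it with $F$ replaced by $F_h(x)=\frac12\norm{\mathcal A_hx-b_h}^2$, where $\mathcal A_h$ is bounded and linear. Put
\[
 (\xi_z,\xi_a)=\nabla F(x)-\nabla F_h(x),\qquad\widetilde z=P_{\rm ad}\big(-\alpha^{-1}\nabla_zF_h(x)\big).
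\]
Then
\[
 \alpha\norm{\widetilde z-z_h}^2+\frac\gamma2|a-a_h|^2\le\frac14\norm{\mathcal A_h(z-\widetilde z,0)}^2+\frac1{2\gamma}|\xi_a|^2 .
\]
\end{lemma}

\begin{proof}
Let $e=(e_z,e_a)=(\widetilde z-z_h,a-a_h)$. The definition of $\widetilde z$ and the two optimality conditions give
\begin{align*}
 \ip{\alpha\widetilde z+\nabla_zF_h(x)}{e_z}&\le0,\\
 \big(\nabla\phi(a)+\nabla_aF_h(x)+\xi_a\big)\cdot e_a&\le0,\\
 -\ip{\alpha z_h}{e_z}-\nabla\phi(a_h)\cdot e_a-\ip{\nabla F_h(x_h)}e&\le0 .
\end{align*}
Add these inequalities and use $x-x_h=e+(z-\widetilde z,0)$. The result is
\[
 \alpha\norm{e_z}^2+\gamma|e_a|^2+\norm{\mathcal A_he}^2\le\norm{\mathcal A_h(z-\widetilde z,0)}\,\norm{\mathcal A_he}+|\xi_a|\,|e_a| .
\]
Young's inequality finishes the proof.
\end{proof}

The difference $z-\widetilde z$ enters only through the smoothing operator $\mathcal A_h$. It can therefore be measured in a norm weaker than that of $L^2$.

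\section{Discretization}

\subsection{Finite element spaces and mesh parameters}

Let $\mathcal T_h$ be a shape-regular simplicial mesh of $\Omega$ with $h=\max h_T\le1$. Let $V_h\subset V$ be one of the standard subcomplexes built from the families $\mathcal P_r\Lambda^j$ and $\mathcal P_r^-\Lambda^j$ \cite{AFW}. It contains the constant forms, and its harmonic space satisfies $\dim\HH_h^k=b_k$. Define $\ZZ_h$, $\BB_h$, $N_h$ and $K_h$ as before, with $V_h$ in place of $V$. The mixed Galerkin solution is then $\sigma_h=N_hg$, $u_h=K_hg$.

Periods depend only on the cohomology class, so the discrete period map is $\Piop_h=\Piop P_\HH|_{\HH_h^k}$. Lemma~\ref{lem:harmonic} shows that it has an inverse $H_h$. The discrete control problem is \eqref{eq:ocp} with $N_h,K_h,H_h$ in place of $N,K,H$ and with the same admissible sets.

Write $\rho_T=\dist(T,\Sigma)$, and let $\tau\in(0,1]$ satisfy
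\begin{equation}\label{eq:mesh}
 h_T\le\tau^s(\rho_T+\tau)^{1-s}\qquad\text{for all }T\in\mathcal T_h .
\end{equation}
The choice $\tau=h$ is always possible, and graded meshes allow smaller values. We consider two regimes.
\begin{itemize}
\item[(I)] The subcomplex is arbitrary. We set $\tau=h$, $t=1-s$ and $\varepsilon=h$.
\item[(II)] The space $V_h^k$ contains the affine $k$-forms, $R$ is multiplication by a scalar Lipschitz function, and $r_d\in H^1$. We take any $\tau$ satisfying \eqref{eq:mesh} and set $t=s$ and $\varepsilon=\tau^{2s}$.
\end{itemize}
Regime (II) includes the lowest-order second-kind N\'ed\'elec and Brezzi--Douglas--Marini spaces. In both regimes put
\[
 \delta=\tau^s,\qquad\varrho=\rho+\tau,\qquad\varrho_T=\rho_T+\tau,\qquad\norm v_\pm=\norm{\varrho^{\pm t}v}.
\]
We write $W_\pm$ for $W$ with these mutually dual norms. Since $t\le s$ and $s\ge1/2$,
\begin{equation}\label{eq:norms}
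 \delta^2\le\varepsilon\le\delta,\qquad\norm v_+\lesssim\norm v\lesssim\norm v_-\lesssim\min\{[v]_1,\delta^{-1}\norm v\}.
\end{equation}
Hidden constants do not depend on $\tau$, and they depend on the mesh only through its shape regularity.

\begin{lemma}[Weighted cochain projection]\label{lem:pi}
Let $T^*$ be the union of the simplices meeting $T$. There is a projection $\pi:W\to V_h$ that commutes with $d$ and satisfies
\begin{equation}\label{eq:local}
 \norm{\varrho^\beta(v-\pi v)}^2\lesssim\sum_T\varrho_T^{2\beta}\inf_{v_h\in V_h}\norm{v-v_h}_{T^*}^2,\qquad|\beta|\le1 .
\end{equation}
In particular, $\pi$ is bounded in these weighted norms. Furthermore,
\begin{align}
 \norm{v-\pi v}&\lesssim\delta[v]_1,\label{eq:a1}\\
 \norm{(I-\pi)(\varrho^{2s}v_h)}&\lesssim\delta\norm{\varrho^sv_h}\qquad\text{for }v_h\in V_h,\label{eq:super}\\
 \norm{v-\pi v}_+&\lesssim
 \begin{cases}\varepsilon[v]_1&\text{in regime (I)},\\ \varepsilon[v]_2&\text{in regime (II), for $k$-forms.}\end{cases}\label{eq:a2}
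\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:mesh}, $h_T\le\varrho_T$ for every $T$, so $\varrho\simeq\varrho_T$ on $T^*$. For small $\nu>0$, the smoothed interpolants $\mathcal R^\nu_h:W\to V_h$ of \cite{CW,Licht} commute with $d$ and satisfy
\[
 \norm{\mathcal R^\nu_hv}_T\le C_\nu\norm v_{T^*},\qquad\norm{v_h-\mathcal R^\nu_hv_h}_T\le C\nu\norm{v_h}_{T^*}\quad(v_h\in V_h).
\]
For a small fixed $\nu$, the Neumann series for the inverse of $\mathcal R^\nu_h|_{V_h}$ therefore converges in all the norms $\norm{\varrho^\beta\cdot}$ with $|\beta|\le1$. Thus $\pi=(\mathcal R^\nu_h|_{V_h})^{-1}\mathcal R^\nu_h$ is a cochain projection that is uniformly bounded in these norms.

Define $\mathcal I_hv\in V_h$ by evaluating each degree of freedom on the $L^2$ projection of $v$ onto the shape functions of one adjacent simplex. Then $\mathcal I_h$ is a projection with $\norm{\mathcal I_hv}_T\lesssim\norm v_{T^*}$. The identity $v-\pi v=(I-\pi)(v-\mathcal I_hv)$ gives \eqref{eq:local}.

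For \eqref{eq:super}, compare with $\varrho_T^{2s}v_h$ on $T^*$ and use $|\varrho^{2s}-\varrho_T^{2s}|\lesssim h_T\varrho_T^{2s-1}\le\delta\varrho_T^s$.

For the other bounds, let $m=1$, or let $m=2$ for $k$-forms in regime (II). If $\rho_T\ge L\tau$ with $L$ large and fixed, then \eqref{eq:mesh} implies $\rho\simeq\varrho_T$ on $T^*$. The Bramble--Hilbert lemma bounds the local best error by $Ch_T^m\varrho_T^{s-m}[v]_{m,T^*}$. If $\rho_T<L\tau$, then $\rho\lesssim\tau\simeq\varrho_T$ on $T^*$, and $v_h=0$ gives the bound $C\tau^s[v]_{m,T^*}$. In both cases the factor is $O(\delta^m\varrho_T^{s(1-m)})$. For $\tau=h$ and $m=1$ it is also $O(h\varrho_T^{s-1})$. Now \eqref{eq:local} gives \eqref{eq:a1} and \eqref{eq:a2}.
\end{proof}

\subsection{Harmonic reconstruction and discrete Hodge projections}

\begin{lemma}[Harmonic reconstruction]\label{lem:harmonic}
The map $\Piop_h$ is invertible, and $H-H_h$ takes values in $\BB\cap\BB_h^\perp$. Moreover,
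\[
 \norm{(H-H_h)c}\lesssim\delta|c|,\qquad\norm{(H-H_h)c}_+\lesssim\varepsilon|c| .
\]
\end{lemma}

In particular, the period stability assumed in \cite{source} holds automatically here. We prove this lemma together with the next one.

\begin{lemma}[Weighted stability]\label{lem:stable}
The projections $P_\ZZ$, $P_{\ZZ_h}$ and $P_{\BB_h}$ are uniformly bounded on $W_+$.
\end{lemma}

\begin{proof}[Proof of Lemmas~\ref{lem:harmonic} and~\ref{lem:stable}]
Let $v_0$ be $P_\ZZ v$ or $P_{\ZZ_h}v$. Split
\[
 \varrho^{2s}v_0=\zeta+w,\qquad\zeta\in\ZZ,\quad w\in V\cap\ZZ^\perp .
\]
Since $v_0$ is closed, $Dw=2s\varrho^{2s-1}d\rho\wedge v_0$. Proposition~\ref{prop:reg} gives $[w]_1\lesssim\norm{\varrho^sv_0}$, and hence $\norm{\varrho^{-s}\zeta}\lesssim\norm{\varrho^sv_0}$. Also $\norm{\varrho^sv_0}^2=\ip{v_0}\zeta$.

In the continuous case $\ip{v_0}\zeta=\ip v\zeta$, so $\norm{\varrho^sv_0}\lesssim\norm{\varrho^sv}$. In the discrete case $\pi\zeta\in\ZZ_h$, and \eqref{eq:a1} and \eqref{eq:super} give $\norm{\zeta-\pi\zeta}\lesssim\delta\norm{\varrho^sv_0}$. Therefore
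\[
 \norm{\varrho^sv_0}^2=\ip{v_0}{\zeta-\pi\zeta}+\ip v{\pi\zeta}\lesssim\big(\delta\norm v+\norm{\varrho^sv}\big)\norm{\varrho^sv_0}.
\]
Since $\delta\le\varrho^s$, we again obtain $\norm{\varrho^sv_0}\lesssim\norm{\varrho^sv}$.

Next let $q_h\in\HH_h$ and $q=P_\HH q_h$. Then $q-q_h\in\BB\cap\BB_h^\perp$ and $\pi q-q_h\in\BB_h$, so
\begin{equation}\label{eq:harm}
 q-q_h=(I-P_{\BB_h})(I-\pi)q .
\end{equation}
Thus $P_\HH$ is injective on $\HH_h$, and $\Piop_h$ is invertible with $P_\HH H_h=H$. Proposition~\ref{prop:reg} and \eqref{eq:a1} give $\norm{q-q_h}\lesssim\delta\norm q$, and so
\[
 \norm{\varrho^{-s}q_h}\le\norm{\rho^{-s}q}+\delta^{-1}\norm{q-q_h}\lesssim\norm{q_h}.
\]
Expansion in an orthonormal basis of $\HH_h$ shows that $P_{\HH_h}$ is bounded for the weight $\varrho^s$. The same follows for $P_{\BB_h}=P_{\ZZ_h}-P_{\HH_h}$.

Stein--Weiss interpolation \cite{SW} between the weights $1$ and $\varrho^s$ gives boundedness for $\varrho^t$. This proves Lemma~\ref{lem:stable}. The weighted bound in Lemma~\ref{lem:harmonic} now follows from \eqref{eq:harm}, \eqref{eq:a2} and $[q]_2\lesssim\norm q$.
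\end{proof}

\subsection{Weighted consistency of the solution operators}

\begin{proposition}[Operator errors]\label{prop:operators}
Let $E=N-N_h$. Then $\norm E+\norm{K-K_h}\lesssim\delta$. The operators $N_h$, $N_h^*$, $K_h$ and $H_h^*$ are uniformly bounded from $W_+$ into their unweighted target spaces. Under Assumption~\ref{ass:data}, every $k$-form $g$ satisfies
\begin{gather}
 \norm{(K-K_h)g}_++\norm{(N^*R^*RN-N_h^*R^*RN_h)g}_+\lesssim\varepsilon\norm g_-,\label{eq:K}\\
 \norm{E^*R^*r_d}_+\lesssim\varepsilon .\label{eq:rd}
\end{gather}
\end{proposition}

\begin{proof}
We start from the identity
\[
 E=E_1^*+E_2,\qquad E_1=(I-P_{\BB_h})(I-\pi)N^*,\qquad E_2=(I-P_{\ZZ_h})(I-\pi)NP_{\BB_h}.
\]
Indeed, $\pi N^*$ maps into $\BB_h$, so $E_1^*=N(I-P_{\BB_h})$. For $v=NP_{\BB_h}g$ we have $d\pi v=P_{\BB_h}g$, and hence $N_hg=(I-P_{\ZZ_h})\pi v$. Since $v\perp\ZZ_h$, it follows that $v-N_hg=E_2g$. This also shows that $E_2$ maps into $\ZZ\cap\ZZ_h^\perp$.

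By Proposition~\ref{prop:reg} and \eqref{eq:a1}, $\norm{E_1}+\norm{E_2}\lesssim\delta$, which gives the unweighted bounds. By \eqref{eq:norms},
\[
 \norm{N_hg}_-\lesssim[Ng]_1+\delta^{-1}\norm{Eg}\lesssim\norm g .
\]
The same argument applies to $N_h^*$, $K_h$ and $H_h$. Taking adjoints proves the second assertion.

Let $\chi$ be $I$ or $R^*R$. Substituting $N_h=N-E$ gives
\begin{align*}
 NN^*-N_hN_h^*&=EN^*+(EN^*)^*-EE^*,\\
 N^*\chi N-N_h^*\chi N_h&=E^*\chi N+(E^*\chi N)^*-E^*\chi E .
\end{align*}
The last terms have norm $O(\delta^2)$ on $W$. Taking the adjoint preserves the operator norm from $W_-$ to $W_+$. It therefore suffices to prove \eqref{eq:rd} and
\begin{equation}\label{eq:suffices}
 \norm{EN^*g}_++\norm{E^*\chi Ng}_+\lesssim\varepsilon\norm g\qquad\text{for $k$-forms }g.
\end{equation}

\emph{Regime (I).} Lemma~\ref{lem:stable} and \eqref{eq:a2} give $\norm{E_jv}_+\lesssim\varepsilon\norm v$ for $j=1,2$ and all $v\in W$. Hence $E$ and $E^*$ have norm $O(\varepsilon)$ from $W_-$ to $W_+$. Both claims follow, because $\norm{N^*g}_-+\norm{\chi Ng}_-\lesssim\norm g$ and $\norm{R^*r_d}_-\lesssim1$.

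\emph{Regime (II).} Put $v=N^*g$ and $u=Nv$. Then $du=v$ and $D^2u=(I-P_\ZZ)g$, so $[v]_1+[u]_2\lesssim\norm g$. From $\pi v=d\pi u$ and $u\perp\ZZ$ we obtain
\[
 Ev=E(I-\pi)v+(P_{\ZZ_h}-P_\ZZ)\pi u=E(I-\pi)v+(P_\ZZ-P_{\ZZ_h})(I-\pi)u .
\]
The first term is $O(\delta^2\norm g)$ in $W$. The second is $O(\varepsilon\norm g)$ in $W_+$, by Lemma~\ref{lem:stable} and \eqref{eq:a2}.

It remains to show that every $(k-1)$-form $v\in V$ with $[v]_1<\infty$ satisfies
\begin{equation}\label{eq:Estar}
 \norm{E^*v}_+\lesssim\varepsilon\big([v]_1+\norm{dv}\big).
\end{equation}
This applies to $v=\chi Ng$ and $v=R^*r_d$, since $R$ is scalar and Lipschitz and $r_d\in H^1$. By \eqref{eq:N}, $DN^*v=Ndv$ and $D^2N^*v=dv$. Hence $[N^*v]_2\lesssim\norm{dv}$ and $\norm{E_1v}_+\lesssim\varepsilon\norm{dv}$. Furthermore, $P_\ZZ v=v-Ndv$ satisfies $[P_\ZZ v]_1\lesssim[v]_1+\norm{dv}$. Since $E_2$ maps into $\ZZ\cap\ZZ_h^\perp$, for every $w\in W$ we have
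\[
 |\ip{E_2^*v}w|=|\ip{(I-\pi)P_\ZZ v}{E_2w}|\lesssim\delta^2[P_\ZZ v]_1\norm w .
\]
As $E^*=E_1+E_2^*$, this proves \eqref{eq:Estar}, and with it \eqref{eq:rd} and \eqref{eq:suffices}.
\end{proof}

\subsection{Error estimates}

\begin{theorem}[Weighted control error]\label{thm:main}
Let Assumption~\ref{ass:domain} hold. Consider regime (I) or (II), and let Assumption~\ref{ass:data} hold with the corresponding exponent $t$. Then the continuous and discrete optimal controls and physical states satisfy
\begin{equation}\label{eq:main}
 |a-a_h|+\norm{\rho^t(z-z_h)}+\norm{\rho^t(y-y_h)}\le C\varepsilon,\qquad\norm{z-z_h}\le C\tau^s .
\end{equation}
Here $(t,\varepsilon)=(1-s,h)$ in regime (I) and $(t,\varepsilon)=(s,\tau^{2s})$ in regime (II). If the sets $\mathcal C(x)$ are uniformly bounded, then also
\begin{equation}\label{eq:bounded}
 \norm{z-z_h}\le C\varepsilon^{1/(1+t)} .
\end{equation}
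The constants are independent of $\tau$. They depend on the mesh only through its shape regularity, and on $f,y_d,r_d,z_0$ only through bounds for their norms in the stated spaces.
\end{theorem}

\begin{proof}
Comparison with a fixed admissible pair bounds $\norm z+|a|$. At the continuous optimum put
\[
 \zeta=w_yO^*(Oy-y_d),\qquad\mu=K\zeta+w_\sigma N^*R^*(RNg-r_d).
\]
Then $\nabla F(x)=(B^*\mu,G^TH^*\zeta)$ and $z=P_{\rm ad}(-\alpha^{-1}B^*\mu)$. Proposition~\ref{prop:reg} gives $[\mu]_1+[y]_1\lesssim1$. By \eqref{eq:pointwise} and Assumption~\ref{ass:data}, it follows that
\[
 \norm z_-+\norm g_-+\norm\zeta_-\lesssim1 .
\]

Let $\widetilde y=K_hg+H_hc$ be the discrete state belonging to the continuous optimal controls, and let $\widetilde\zeta=w_yO^*(O\widetilde y-y_d)$. Lemma~\ref{lem:harmonic} and \eqref{eq:K} give
\[
 \norm{y-\widetilde y}_++\norm{\zeta-\widetilde\zeta}_+\lesssim\varepsilon .
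\]
The gradient defects of Lemma~\ref{lem:perturb} are
\begin{align*}
 \xi_z&=B^*\Big[(K-K_h)\zeta+K_h(\zeta-\widetilde\zeta)+w_\sigma(N^*R^*RN-N_h^*R^*RN_h)g-w_\sigma E^*R^*r_d\Big],\\
 \xi_a&=G^T\Big[(H-H_h)^*\zeta+H_h^*(\zeta-\widetilde\zeta)\Big].
\end{align*}
Lemma~\ref{lem:harmonic} and Proposition~\ref{prop:operators} bound each term and give
\[
 \norm{\xi_z}_++|\xi_a|\lesssim\varepsilon,\qquad\norm{\xi_z}\lesssim\delta .
\]
By \eqref{eq:pointwise}, $|z-\widetilde z|\le\alpha^{-1}|\xi_z|$ almost everywhere. Thus $\norm{z-\widetilde z}_+\lesssim\varepsilon$ and $\norm{z-\widetilde z}\lesssim\delta$.

In the present problem,
\[
 \mathcal A_h(v,0)=\big(\sqrt{w_y}\,OK_hBv,\ \sqrt{w_\sigma}\,RN_hBv\big),
\]
so $\norm{\mathcal A_h(v,0)}\lesssim\norm v_+$ by Proposition~\ref{prop:operators}. Lemma~\ref{lem:perturb} now yields $\norm{\widetilde z-z_h}+|a-a_h|\lesssim\varepsilon$. The triangle inequality proves the control bounds in \eqref{eq:main}, even with $\varrho$ in place of $\rho$. The state bound follows from
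\[
 y-y_h=(y-\widetilde y)+K_hB(z-z_h)+H_hG(a-a_h).
\]

Finally, the set $\{\rho<\ell\}$ has volume $O(\ell^2)$. For uniformly bounded controls we therefore have $\norm{z-z_h}^2\lesssim\ell^2+\ell^{-2t}\varepsilon^2$. The choice $\ell=\varepsilon^{1/(1+t)}$ proves \eqref{eq:bounded}.
\end{proof}

Since $\rho^{-t}\in L^2$, the error $z-z_h$ is also $O(\varepsilon)$ in $L^1(\Omega)$. It is $O(\varepsilon)$ in $L^2$ on every fixed set at positive distance from $\Sigma$.

The computations in \cite{source} use piecewise constant controls. The first-order estimate extends to that choice.

\begin{corollary}[Piecewise constant controls]
In regime (I) of Theorem~\ref{thm:main}, suppose in addition that $B$ is Lipschitz and that $\mathcal C(x)$ does not depend on $x$. Then the conclusions remain true when $z_h$ is restricted to piecewise constant functions.
\end{corollary}

\begin{proof}
Let $Q_h$ be the cell average. It preserves $Z_{\rm ad}$ and strictly reduces the norm of any function that is not piecewise constant. The restricted problem therefore has the same minimizer as the unrestricted one with $F_h(Q_hz,a)$ in place of $F_h(z,a)$. We apply Lemma~\ref{lem:perturb} to this functional.

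The operator $Q_h$ is bounded for $\norm\cdot_+$, so $\norm{\mathcal A_h(Q_hv,0)}\lesssim\norm v_+$. The gradient defect is now
\[
 \big(Q_h\xi_z+(I-Q_h)B^*\mu,\ \xi_a\big)+\operatorname{diag}(Q_h,I)\,\mathcal A_h^*\mathcal A_h(z-Q_hz,0).
\]
We have $[B^*\mu]_1\lesssim1$. Also $[z]_1\lesssim1$, because $z$ is a fixed Lipschitz function of $B^*\mu$ and $\rho^{-s}\in L^2$. The proof of Lemma~\ref{lem:pi} gives $\norm{v-Q_hv}_+\lesssim h[v]_1$ and $\norm{v-Q_hv}\lesssim\delta[v]_1$. Hence the defect obeys the same bounds as before, and the rest of the proof is unchanged.
\end{proof}

\begin{corollary}[Graded meshes]\label{cor:graded}
Let $n\in\{2,3\}$. Consider regime (II) with $s=t=1/2$, under Assumption~\ref{ass:data}. Suppose that, for some $\eta\in(0,1]$ and a fixed $c>0$,
\[
 c\,\eta(\rho_T+\eta^2)^{1/2}\le h_T\le\eta(\rho_T+\eta^2)^{1/2}\qquad\text{for all }T\in\mathcal T_h .
\]
Then $|a-a_h|+\norm{\rho^{1/2}(z-z_h)}\lesssim(\#\mathcal T_h)^{-2/n}$.
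\end{corollary}

\begin{proof}
Condition \eqref{eq:mesh} holds with $\tau=\eta^2$, so $\varepsilon=\eta^2$. Moreover, $\#\mathcal T_h\lesssim\eta^{-n}\int_\Omega\rho^{-n/2}$, and this integral is finite for $n\le3$.
\end{proof}

These are the usual isotropically graded meshes \cite{ASW}. The grading exponent $1/2$ works for every Lipschitz polygon and polyhedron, whatever its angles.

\section{Convergence Orders of the Topological Control}

\subsection{Full observation}

If $O=I$, the two controls decouple, since $u\perp\HH^k$ and $u_h\perp\HH_h^k$. The actuator then minimizes
\begin{equation}\label{eq:decoupled}
 \frac{w_y}2c^TMc-w_y\,c\cdot H^*y_d+\phi(a),\qquad c=Ga+c_0,\quad M=H^*H,
\end{equation}
and $a_h$ minimizes the same expression with $H_h$ and $M_h=H_h^*H_h$. This is the decoupling behind the balance law of \cite{source}. Since $H-H_h$ maps into $\BB\perp\HH$,
\begin{equation}\label{eq:gram}
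 M_h-M=(H-H_h)^*(H-H_h).
\end{equation}

\begin{proposition}[Decoupled controls]\label{prop:decoupled}
Let Assumption~\ref{ass:domain} hold, and let $O=I$ and $y_d\in H^1$. Then $|a-a_h|\lesssim h^{2s}$ for every FEEC subcomplex, including the Whitney forms.
\end{proposition}

\begin{proof}
Take $\tau=h$. By \eqref{eq:gram}, $\norm{M_h-M}\lesssim\delta^2$. The form $P_\BB y_d=y_d-Ndy_d-P_\HH y_d$ satisfies $[P_\BB y_d]_1\lesssim\norm{y_d}_{H^1}$. By Lemma~\ref{lem:harmonic},
\[
 |\ip{(H-H_h)c}{y_d}|=|\ip{(H-H_h)c}{(I-\pi)P_\BB y_d}|\lesssim\delta^2|c| .
\]
The gradients of \eqref{eq:decoupled} and of its discrete counterpart thus differ by $O(\delta^2)$ at $a$. Strong convexity gives the claim.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}[Sharpness]\label{thm:lower}
Let Assumption~\ref{ass:domain} hold, with $k\ge1$ and $b_k\ge1$. Then $\Omega$ has a re-entrant edge. Let $\theta_*$ be the smallest re-entrant dihedral angle and put $\beta=\pi/\theta_*<1$. Take $O=I$, $G=I$, $A_{\rm ad}=\R^{b_k}$, $c_0=0$ and $w_y=w_\Pi=\alpha_{\rm top}=1$. The following hold on shape-regular quasi-uniform meshes with small $h$.
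\begin{enumerate}
\item[(a)] For every fixed FEEC family and $\pi_d=0$,
\[
 \sup_{\norm{y_d}\le1}|a-a_h|\gtrsim\norm{H-H_h}\gtrsim h^\beta .
\]
\item[(b)] For every fixed FEEC family, $y_d=0$ and any fixed $\pi_d\ne0$, we have $|a-a_h|\gtrsim h^{2\beta}$.
\item[(c)] For Whitney forms and $\pi_d=0$, we have $\sup_{\norm{y_d}_{L^\infty}\le1}|a-a_h|\gtrsim h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:singular} provides the edge and shows that $\norm{(H-H_h)c}\gtrsim h^\beta$ for each fixed $c\ne0$. The optimality condition for \eqref{eq:decoupled} is $(2I+M)a=\pi_d+H^*y_d$. Subtracting its discrete version gives
\[
 (2I+M_h)(a-a_h)=(M_h-M)a+(H-H_h)^*y_d ,
\]
and $M_h$ is uniformly bounded.

In (a), the supremum of the last term is $\norm{H-H_h}$, which tends to zero. The other term is $O(\norm{H-H_h}^2)$ by \eqref{eq:gram}.

In (b), $a\ne0$, and \eqref{eq:gram} gives $|(M_h-M)a|\ge\norm{(H-H_h)a}^2/|a|$.

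In (c), fix a unit vector $c$. The supremum of the last term is at least $\norm{(H-H_h)c}_{L^1}$. Closed Whitney forms are piecewise constant, whereas $Hc$ is smooth and not constant. On an interior ball where $|\nabla Hc|$ is bounded below, Taylor expansion gives $\norm{(H-H_h)c}_{L^1(T)}\gtrsim h|T|$ on each simplex. The supremum is therefore at least a multiple of $h$. The other term is $O(h^{2s})=o(h)$, since we may take $s>1/2$.
\end{proof}

By (a), the right-hand side of \eqref{eq:source} has order below one on every such polyhedron, and a condition on the target beyond $L^2$ is needed for a better uniform bound. By (c), the order one of regime (I) is optimal on every such polyhedron, and regime (II) cannot be extended to Whitney forms.

\subsection{Two-hole slab}

The figure-eight domain of \cite[Section~8.3]{source} is a right prism over a square with two square holes, with $k=1$ and $b_1=2$. All its re-entrant angles equal $3\pi/2$. By \eqref{eq:product}, every $s\in[1/2,2/3)$ is admissible, and Theorem~\ref{thm:lower} applies with $\beta=2/3$. Table~\ref{tab:slab} collects the resulting orders.

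\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
error & bound \eqref{eq:source} & regime (I) & regime (II)\\
\midrule
$|a-a_h|$ & at most $2/3$ & $1$ & $(4/3)^-$\\
$\norm{\rho^t(z-z_h)}$ & at most $2/3$ & $1$ & $(4/3)^-$\\
$\norm{z-z_h}$, bounded controls & at most $2/3$ & $(3/4)^-$ & $(4/5)^-$\\
\bottomrule
\end{tabular}
\caption{Proved orders on quasi-uniform meshes of the two-hole slab, under Assumption~\ref{ass:data}. The symbol $p^-$ stands for every order below $p$.}
\label{tab:slab}
\end{table}

The exponents $1$ and $4/3$ in the first row cannot be increased, by parts (c) and (b) of Theorem~\ref{thm:lower}. We do not claim that the last row is optimal. The experiment in \cite{source} has $O=I$ and a smooth target, so Proposition~\ref{prop:decoupled} gives every order below $4/3$ for its periods, in agreement with the reported value $1.33$.

\section{Conclusion}

For pointwise operators and constraints on Lipschitz polygons and polyhedra, and data in the stated weighted spaces, the singular $L^2$ order does not limit the accuracy of the topological control. Lowest-order elements give order one. In regime (II) the singular order is doubled up to an arbitrarily small loss, and a fixed grading gives order two. The distributed control has the same orders in weighted norms, whatever its active set. Nontrivial cohomology in positive degree always produces an edge singularity, which rules out a general second-order estimate on quasi-uniform meshes.

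We have not treated the endpoint $s=\lambda_\Omega$, the limit $\alpha\to0$, or the approximation of curved boundaries.

\end{document}
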